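# How Much Independence Does Convolutional Sparse Dictionary Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional sparse dictionary learning (CSDL) denoises a sequence of length $N$ by fitting it with translates of a few learned patterns of length $n$. Its reconstruction risk has been studied under componentwise and under jointly sub-Gaussian noise. In both cases, knowing the dictionary does not change the leading rate. This paper identifies minimax rates in between, when the noise is controlled only on sets of $k$ coordinates. If every $k$ coordinates are jointly sub-Gaussian, the white-noise rate requires $k\gtrsim n$ with a known dictionary, but $k\gtrsim n+n^2/\log N$ with a learned one. If every $k$ coordinates are independent and $4\log N\le k\le n$, the cost of learning has a threshold at $\ell_1$ budget $\sqrt N$. Below it, the cost is a factor $(n/k)^{1/4}$. Above it, for sufficiently long signals, the cost disappears. The standard CSDL estimator misses this transition, and we give an estimator that attains it.

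## 1 Introduction

Many signals consist of a few short patterns that recur at unknown positions. CSDL learns the patterns and positions together, and the fitted signal serves as a denoised version of the data. Singh, Póczos and Ma [1] studied its risk without assumptions on the dictionary. For encodings of $\ell_1$ norm $\lambda$ and noise level $\sigma$, their rates for the total squared error are $\lambda\sigma\sqrt{\log N}$ under jointly sub-Gaussian noise and $\lambda\sigma\sqrt{n\log N}$ under arbitrary dependence. They observed that not knowing the dictionary affects neither rate.

The first noise model constrains all $N$ coordinates at once, and the second constrains them one at a time. The **main goal** of this paper is to find the risk when the noise is constrained $k$ coordinates at a time. Such noise can look white along any pattern fixed in advance and still contain a recurring pattern of its own. We show that:

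1. Learning the dictionary is free at the two extremes, but costs a polynomial factor in $n$ between them.
2. Under $k$-wise independence, this cost is unavoidable when patterns are rare, and can be removed when they are frequent.
3. When patterns are frequent, the standard estimator is polynomially suboptimal, with an exponent that varies continuously with the sparsity.

**Paper Organization:** Sections 2 and 3 give notation and background, and Section 4 discusses related work. Section 5 states the results, which are proven in the Appendix. Section 6 collects the rates and lists what remains open.

## 2 Notation

**Convolution:** For $R\in\mathbb R^{(N-n+1)\times K}$ and $D\in\mathbb R^{n\times K}$, let $R*D=\sum_{\nu\le K}R_\nu*D_\nu\in\mathbb R^N$ be the sum of the columnwise convolutions. The columns of $D$ are called *atoms*.

**Norms and products:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|\cdot\|_{L^p}$ is a moment norm. We write $\odot$ for the entrywise product, $\otimes$ for the tensor product, and $e_j$ for the $j$th elementary symmetric polynomial.

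**Problem domain:** $\mathcal S_\lambda$ is the set of pairs $(R,D)$ with $\sum_{t,\nu}|R_{t\nu}|\le\lambda$ and all atoms of norm at most 1. Put $\ell=\log N$ and fix $\delta\in(0,1/4)$. Throughout, $N$ is sufficiently large in terms of $\delta$, and

$$Kn^3\ell\le\lambda/\sigma\le N^{1-\delta}/n.\tag{1}$$

The lower limit makes the one-time cost of fitting the dictionary entries negligible, and the upper limit keeps the signal sparse. We distinguish two regimes within (1):

- Patterns are *rare* if $\lambda/\sigma\le N^{1/2-\delta}/n$.
- Patterns are *frequent* if $\lambda/\sigma=N^\beta$ with $\beta\ge\frac12+\delta$, and $\ell\ge\log^3(2nK)$.

Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\delta$.

## 3 Background: Convolutional and Patch Representations

We observe $Y=X+\varepsilon$, where $X=R*D$ and $(R,D)\in\mathcal S_\lambda$. The *constrained CSDL estimator* $\hat X_\lambda$ of [1] is a signal of this form that minimizes the distance to $Y$.

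Pad all sequences with zeros and cut them into $M=\lceil N/n\rceil$ patches. A sequence $X$ then becomes an $M\times n$ matrix with rows $X_b$. A translated atom meets at most two rows, and its two pieces depend only on the translation modulo $n$. Hence

$$X=\sum_{\nu\le2nK}r_\nu d_\nu^\top,\qquad\|d_\nu\|\le1,\qquad\sum_\nu\|r_\nu\|_1\le2\lambda.\tag{2}$$

The *mass* of row $b$ in such a representation is $\sum_\nu|r_{b\nu}|$. It is at least $\|X_b\|$.

## 4 Related Work

The closest work is [1], whose noise models are our cases $k=1$ and $k=N$. We confirm both of its rates in the range (1), without relying on its proofs. Some restriction on the parameters is necessary, because the proof of its Theorem 5 treats the fitted dictionary as fixed. For $N=n$ and $\lambda=\sigma\sqrt n$, the model is a Euclidean ball with white-noise risk of order $\sigma^2n$, which exceeds the bound stated there. Papyan, Sulam and Elad [2] treat bounded deterministic noise under coherence assumptions. We know of no earlier risk bounds for dictionary learning under limited independence.

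Limited independence is well studied in theoretical computer science. Alon and Nussboim [3] hid subgraphs in $k$-wise independent graphs using Joffe's polynomial construction [4], and we adapt their idea for small $k$. Improving on [5], O'Donnell and Zhao [6] showed that a law on the cube is within $e^k\sqrt W$ of a $k$-wise uniform law, where $W$ is its Fourier weight in degrees $1,\dots,k$. For our laws $W\ge N^{-O(1)}$, so that bound is vacuous when $k\gg\log N$. Lemma 13 builds on their duality argument and avoids the exponential loss for the mixtures we need.

Several ingredients come from average-case complexity:

- The exponent $1/4$ parallels the time tradeoff for certifying restricted isometry [7], and we use an averaging step of Koiran and Zouzias [8].
- Spectral bounds on symmetric tensor powers appear in [9, 10].
- Hiding a direction by moment matching follows [11].

Our lower bounds, however, involve no computational restriction or conjecture. Finally, Theorem 6 uses high-order autocorrelations, as in multi-target detection [12], and an inequality in the spirit of [13].

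## 5 Theoretical Results

For a class $\mathcal P$ of noise laws, we measure risk in units of the white-noise rate:

$$\Pi(\hat X,\mathcal P)=\sup_{(R,D)\in\mathcal S_\lambda}\ \sup_{P\in\mathcal P}\ \frac{\mathbb E\|\hat X-X\|^2}{\lambda\sigma\sqrt\ell}.$$

Let $\Pi_{\rm LS}$ be its value at $\hat X_\lambda$, let $\Pi_{\rm opt}$ be its infimum over all estimators, and let $\Pi_{\rm known}$ be its infimum over estimators that are also given $D$. Then $\Pi_{\rm known}\le\Pi_{\rm opt}\le\Pi_{\rm LS}$.

### 5.1 Upper Bounds

The error of constrained CSDL is controlled by how well many noise patches can align. For $1\le Q\le M$, define

$$W_Q=\frac1Q\max_{|B|=Q}\ \max_{s\in\{\pm1\}^B}\Big\|\sum_{b\in B}s_b\varepsilon_b\Big\|.$$

**Lemma 1.** *For every such $Q$, $\ \|\hat X_\lambda-X\|^2\le16nKQ\,W_1^2+32\lambda W_Q$.*

We consider two ways of constraining $k$ coordinates at a time.

**Definition 2 ($k$-wise Sub-Gaussianity).** $\mathcal G_k$ is the class of laws such that $\mathbb Ee^{\langle t,\varepsilon\rangle}\le e^{\sigma^2\|t\|^2/2}$ whenever $t$ has at most $k$ nonzero entries.

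**Definition 3 ($k$-wise Independence).** $\mathcal I_k$ is the class of laws in $\mathcal G_1$ under which any $k$ coordinates are independent.

Thus $\mathcal I_k\subseteq\mathcal G_k$, and the two classes of [1] are $\mathcal G_1$ and $\mathcal G_N$.

**Theorem 4 (Upper Bound for $k$-wise Sub-Gaussian Noise).** *For every $k$,*

$$\Pi_{\rm known}(\mathcal G_k)\lesssim1+\sqrt{\frac nk},\qquad\Pi_{\rm LS}(\mathcal G_k)\lesssim1+\sqrt{\frac nk}+\Big(\frac{n^2}{k\ell}\Big)^{1/4}.$$

Independence gives better rates once $k$ is logarithmic in $N$.

**Theorem 5 (Upper Bound for $k$-wise Independent Noise).** *If $k\ge4\ell$, then*

$$\Pi_{\rm known}(\mathcal I_k)\lesssim1,\qquad\Pi_{\rm LS}(\mathcal I_k)\lesssim1+(n/k)^{1/4}.$$

*If patterns are also frequent, then $\Pi_{\rm LS}(\mathcal I_k)\lesssim1+(n/k)^{(1-\beta)/2}$.*

For frequent patterns one can do better than least squares. A true pattern changes the low-order moments of the data, whereas a pattern hidden in $k$-wise independent noise cannot. The following estimator exploits this.

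Set $\sigma=1$, $j=2\lceil\log(2nK)\rceil$ and $\kappa=\lceil\ell/\log(2n)\rceil$. A *candidate* is a representation (2) with $4nK$ atoms and budget $4\lambda$, in which each atom is either $\kappa$-sparse or *flat*, meaning $\|d_\nu\|_\infty^2\le1/\kappa$. Splitting off the $\kappa$ largest entries of each atom turns the true signal into a candidate.

For a candidate $X'$, let $\xi=Y-X'$ and let $S$ be its set of rows of mass greater than 1. Put $\Phi_b(v)=j!\,e_j(Y_b\odot v)$ and $\Gamma=\lambda(C_1\sqrt\ell)^j$, where $C_1$ is a large absolute constant. We apply three tests:

- **(T1)** $|\langle\xi_b,v\rangle|\le C_1\sqrt\ell$ for every $b$, whenever $v$ is an atom of the candidate or a $\kappa$-sparse unit vector.
- **(T2)** $|\sum_{b\notin S}\Phi_b(v)|\le\Gamma$ for all $\|v\|\le1$.
- **(T3)** $\sum_{b\in S}\langle\xi_b,v\rangle^j\le\Gamma$ for all $\|v\|\le1$.

The *moment-tested estimator* $\tilde X$ returns a candidate that passes all three tests. If there is none, it returns one that passes (T1), and failing that it returns 0. When $n\le4\ell$, we simply set $\tilde X=\hat X_\lambda$.

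**Theorem 6 (Upper Bound for the Moment-Tested Estimator).** *If $k\ge4\ell$ and patterns are frequent, then $\Pi(\tilde X,\mathcal I_k)\lesssim1$.*

### 5.2 Lower Bounds

Both bounds of Theorem 4 are tight.

**Theorem 7 (Lower Bound for $k$-wise Sub-Gaussian Noise).** *For every $k$,*

$$\Pi_{\rm known}(\mathcal G_k)\gtrsim1+\sqrt{\frac nk},\qquad\Pi_{\rm opt}(\mathcal G_k)\gtrsim1+\sqrt{\frac nk}+\Big(\frac{n^2}{k\ell}\Big)^{1/4}.$$

The next result requires hiding a recurring pattern in exactly $k$-wise independent noise.

**Theorem 8 (Lower Bound for $k$-wise Independent Noise).**

*(a) For every $k$, $\Pi_{\rm known}(\mathcal I_k)\gtrsim1$. If $k\log(2n)\le\delta\ell/2$, then $\Pi_{\rm known}(\mathcal I_k)\gtrsim1+\sqrt{n/k}$.*

*(b) If $k\ge4\ell$ and patterns are rare, then $\Pi_{\rm opt}(\mathcal I_k)\gtrsim1+(n/k)^{1/4}$.*

*(c) If in addition $k\le n/2$, there is a single law $P$, under which any $k$ coordinates are IID $\mathcal N(0,\sigma^2)$, with $\Pi_{\rm opt}(\{P\})\gtrsim(n/k)^{1/4}/\sqrt\ell$.*

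So, up to a logarithm, the cost in (b) persists when the noise law is known and has exactly Gaussian $k$-dimensional marginals. Our last lower bound shows that least squares cannot replace $\tilde X$ in Theorem 6.

**Theorem 9 (Lower Bound for Constrained CSDL).** *If $4\ell\le k\le n$ and patterns are frequent, then*

$$\Pi_{\rm LS}(\mathcal I_k)\gtrsim\frac{(n/k)^{(1-\beta)/2}}{\sqrt{\log(en/k)}}.$$

### 5.3 Comparison to Patch-Based Dictionary Learning

In the non-convolutional model, $X=RD\in\mathbb R^{M\times n}$, where $\sum|R_{b\nu}|\le\lambda$ and $D$ has $K$ rows of norm at most 1. Our upper bounds for learned dictionaries use only (2), and those for known dictionaries use only the number and length of the atoms. Our lower bounds use a single atom aligned with the patches. Hence:

**Corollary 10.** *Theorems 4–9 also hold in the non-convolutional model, with $N=Mn$.*

## 6 Discussion

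The minimax mean squared error per coordinate is of order $\lambda\sigma\sqrt{\log N}/N$ times the following factor.

| Noise | Known dictionary | Learned dictionary |
|---|---|---|
| $\mathcal G_k$, every $k$ | $1+\sqrt{n/k}$ | $1+\sqrt{n/k}+(n^2/(k\ell))^{1/4}$ |
| $\mathcal I_k$, $k\log(2n)\le\delta\ell/2$ | $1+\sqrt{n/k}$ | $1+\sqrt{n/k}$ |
| $\mathcal I_k$, $k\ge4\ell$, rare patterns | $1$ | $1+(n/k)^{1/4}$ |
| $\mathcal I_k$, $k\ge4\ell$, frequent patterns | $1$ | $1$ |

Constrained CSDL is minimax in the first three rows without knowing $k$. In the last row, for $k\le n$, it loses the factor $(n/k)^{(1-\beta)/2}$, up to $\sqrt{\log(en/k)}$.

The threshold $\sqrt N$ has a simple interpretation. A pattern that occurs $s$ times shifts a moment statistic by an amount proportional to $s$, while the statistic fluctuates on the scale $\sqrt N$. Below the threshold, noise can contain a pattern at no cost. Above it, the noise must cancel the pattern's moments elsewhere in the sequence. Test (T2) detects this cancellation, and least squares ignores it.

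### 6.1 Future Work

We have not determined the minimax rate over $\mathcal I_k$ in three ranges: $\ell/\log(2n)\lesssim k<4\ell$, budgets near $\sqrt N$, and budgets above $\sqrt N$ when $\ell<\log^3(2nK)$. Budgets outside (1), and the logarithmic gap between Theorems 5 and 9, also remain. Finally, $\hat X_\lambda$ and $\tilde X$ are both defined by nonconvex searches, and we make no claim about their running time.

## References

1. S. Singh, B. Póczos, J. Ma. Minimax reconstruction risk of convolutional sparse dictionary learning. AISTATS, 2018. arXiv:1708.08587.
2. V. Papyan, J. Sulam, M. Elad. Working locally thinking globally: theoretical guarantees for convolutional sparse coding. *IEEE Trans. Signal Process.*, 2017.
3. N. Alon, A. Nussboim. $k$-wise independent random graphs. FOCS, 2008.
4. A. Joffe. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.*, 1974.
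5. N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld, N. Xie. Testing $k$-wise and almost $k$-wise independence. STOC, 2007.
6. R. O'Donnell, Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569.
7. Y. Ding, D. Kunisky, A. Wein, A. Bandeira. The average-case time complexity of certifying the restricted isometry property. arXiv:2005.11270.
8. P. Koiran, A. Zouzias. Hidden cliques and the certification of the restricted isometry property. *IEEE Trans. Inform. Theory*, 2014.
9. V. Bhattiprolu, V. Guruswami, E. Lee. Sum-of-squares certificates for maxima of random tensors on the sphere. RANDOM, 2017.
10. M. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 2020.
11. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
12. T. Bendory, N. Boumal, W. Leeb, E. Levin, A. Singer. Multi-target detection with application to cryo-electron microscopy. *Inverse Problems*, 2019.
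13. P. Gopalan, A. Yehudayoff. Inequalities and tail bounds for elementary symmetric polynomials with applications. Preprint, 2014.
14. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
15. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
16. E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.
17. R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference*, 2012.
18. V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

## A Lemmas

By scaling, we take $\sigma=1$. We use five published facts.

- **(F1)** [14] If $Z_1,\dots,Z_T\in\mathbb R^m$ are each jointly sub-Gaussian with constant $s$, then $\mathbb E\max_t\|Z_t\|^2\le Cs^2(m+\log T)$.
- **(F2)** [14] A sum of $n$ independent centered variables of sub-exponential norm at most $s$ has $L^p$ norm at most $Cs(\sqrt{np}+p)$.
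- **(F3)** [15, Theorem 9.22] A polynomial $f$ of degree at most $k$ on the uniform cube satisfies $\|f\|_{L^2}\le e^k\|f\|_{L^1}$. By Hölder's inequality and interpolation, for $p\ge2$,
$$|\mathbb E[gf]|\le e^{2k/p}\|g\|_{L^p}\|f\|_{L^1}.$$
- **(F4)** [16] If $p\ge2$ and $\mathbb E[V\mid U]=0$, then $\|U+V\|_{L^p}^2\le\|U\|_{L^p}^2+(p-1)\|V\|_{L^p}^2$.
- **(F5)** [17, Theorem A.1] For independent positive semidefinite matrices $\Xi_b$ of dimension $T$, and $p\ge1$,
$$\Big\|\,\big\|\textstyle\sum_b\Xi_b\big\|_{\rm op}\Big\|_{L^p}\le2\big\|\sum_b\mathbb E\Xi_b\big\|_{\rm op}+C(p+\log2T)\,\big\|\max_b\|\Xi_b\|_{\rm op}\big\|_{L^p}.$$

Under $\mathcal I_k$, a polynomial of degree at most $k$ has the same mean as under independent noise with the same marginals. We use this repeatedly.

**Proof of Lemma 1.** Put $\Delta=\hat X_\lambda-X$, $J=2nK$ and $\tau=2\lambda/(JQ)$. Optimality gives $\|\Delta\|^2\le2\langle\varepsilon,\Delta\rangle$. Let $H$ be the set of rows where $X$ or $\hat X_\lambda$ has mass above $\tau$. Then $|H|\le2JQ$.

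The vertices of the polytope $\{\|r\|_1\le1,\ \|r\|_\infty\le1/Q\}$ have $Q$ entries equal to $\pm1/Q$ and the rest zero. Hence $\|r\|_\infty\le\tau$ implies $\|\sum_br_b\varepsilon_b\|\le(\|r\|_1+Q\tau)W_Q$. Summing over atoms, the part of either signal outside $H$ has inner product at most $4\lambda W_Q$ with $\pm\varepsilon$. Therefore

$$\|\Delta\|^2\le2\sqrt{|H|}\,W_1\|\Delta\|+16\lambda W_Q\le\tfrac12\|\Delta\|^2+2|H|W_1^2+16\lambda W_Q.\qquad\square$$

**Lemma 11 (Scalar Estimates).**

*(a) Under $\mathcal I_k$ with $k\ge4\ell$, let $V$ be a fixed set of $N^{O(1)}$ vectors of norm at most 1. Then $\max_{v\in V}|\langle\varepsilon,v\rangle|\lesssim\sqrt\ell$, both in mean and with probability at least $1-1/N$.*

*(b) A symmetric $\{0,\pm1\}$-valued variable that is nonzero with probability $\rho\le1/2$ is sub-Gaussian with variance proxy $2/\log(1/\rho)$.*

*(c) A variable $\xi$ that is sub-Gaussian with constant 1 can be coupled with a standard Gaussian $g$ so that $\mathbb E[Cg\mid\xi]=\xi$.*

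*Proof.* (a) For even $p\in[\ell,2\ell]$, the maximum has $L^p$ norm at most $C|V|^{1/p}\sqrt p$. Apply Markov's inequality.

(b) Put $L=\log(1/\rho)$. The moment generating function is $1+\rho(\cosh t-1)$. For $|t|\ge L$ it is at most $e^{|t|}\le e^{t^2/L}$. For $|t|\le L$, monotonicity of $(\cosh t-1)/t^2$ in $|t|$ bounds it by $1+t^2/(2L^2)\le e^{t^2/L}$.

(c) For $t\ge0$ and large $C$,

$$\mathbb E(\pm\xi-t)_+\le2e^{-t^2/2}\le C\,\mathbb P(g\ge1+t/C)\le\mathbb E(Cg-t)_+.$$

Both variables are centered, so $Cg$ dominates $\xi$ in the convex order. By Strassen's theorem [18], this is equivalent to the existence of the coupling. $\square$

**Lemma 12 (Multilinear Powers).** *For even $j$ and a real vector $z$ with sum $s$,*

$$|j!\,e_j(z)-s^j|\le\tfrac12s^j+(5j\|z\|)^j.$$

*Proof.* Write $\prod_i(1+tz_i)e^{-tz_i}=\sum_mc_mt^m$, so that $c_0=1$. Since $|1+w|^2\le e^{2\operatorname{Re}w+|w|^2}$, this function has modulus at most $e^{1/2}$ on the circle $|t|=1/\|z\|$. Cauchy's estimate gives $|c_m|\le2\|z\|^m$. Multiply by $e^{ts}$ and extract the coefficient of $t^j$:

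$$|j!\,e_j(z)-s^j|\le2\sum_{m=1}^j(j\|z\|)^m|s|^{j-m}\le\tfrac12\max(|s|,5j\|z\|)^j.\qquad\square$$

The next lemma is the main tool for the lower bounds. Densities are taken relative to the uniform measure on the cube.

**Lemma 13 (Hiding a Recurring Pattern).** *Let $2\le k\le n$ and $c\in\{1,2\}$. Let*

$$A(z)=\sum_{\mathbf i\in\{0,\dots,n\}^c}\alpha_{\mathbf i}\prod_{r\le c}e_{i_r}(z_r)$$

*be a probability density on blocks $z\in\{\pm1\}^{c\times n}$. Define a density on $M$ blocks by $L(\zeta)=\mathbb E_d\prod_{b\le M}A(\zeta_b\odot d)$, where $d$ is uniform on $\{\pm1\}^n$ and multiplies every row. Put*

$$w(0)=1,\qquad w(i)=\big(128\sqrt{nk}/i\big)^{i/2},\qquad\eta=\sum_{\mathbf i\ne0}|\alpha_{\mathbf i}|\prod_rw(i_r).$$

*If $Mk\eta^2\le1/250$, there is a density $\mu\ge L/2$ under which any $k$ coordinates are independent and uniform.*

*Proof.* Throughout, $f$ is an arbitrary polynomial of degree at most $k$.

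*Step 1: one multidegree.* For distinct rows $z_1,\dots,z_q$ and degrees $i_r\ge1$, let $H=\mathbb E_d\prod_re_{i_r}(z_r\odot d)$. We claim that

$$|\mathbb E[Hf]|\le\|f\|_{L^1}\prod_rw(i_r).\tag{3}$$

Put $t=\sum_ri_r$. The left side vanishes if $t>k$. Otherwise choose an even $p\in[2k/t,4k/t]$, and set

$$T_r^2=\frac{i_r}{16\sqrt{nk}},\qquad y=p\sum_rT_r^2\le\frac14,\qquad G=\mathbb E_d\prod_{r,i}(1+T_rd_iz_{ri}).$$

All Fourier coefficients of $G$ are nonnegative, and $H\prod_rT_r^{i_r}$ consists of some of its terms. Since $p$ is even, $\|H\|_{L^p}\prod_rT_r^{i_r}\le\|G\|_{L^p}$.

Let $U$ be a sum of $p$ independent signs. The function $G$ factors over columns, and $1+Tx=\sqrt{1-T^2}\,e^{x\operatorname{artanh}T}$ for $x=\pm1$. Therefore

$$(\mathbb EG^p)^{1/n}=\mathbb E\prod_r(1-T_r^2)^{p/2}\cosh(U\operatorname{artanh}T_r)\le e^{-y/2}\Big(1-\frac y{1-y}\Big)^{-1/2}\le e^{2y^2}.$$

Here we used $\cosh x\le e^{x^2/2}$, $\operatorname{artanh}^2T\le T^2/(1-T^2)$ and $\mathbb Ee^{sU^2/2}\le(1-ps)^{-1/2}$. Thus $\|G\|_{L^p}\le e^{2ny^2/p}\le e^{t/32}$. Now (F3) gives (3), because $e^{2k/p}\le e^t$ and $16e^{33/16}<128$.

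*Step 2: cancellation between blocks.* Expand $L-1=\sum_{B\ne\emptyset}L_B$, where $L_B=\mathbb E_d\prod_{b\in B}(A(\zeta_b\odot d)-1)$. By (3), $|\mathbb E[L_Bf]|\le\eta^{|B|}\|f\|_{L^1}$. The Hahn–Banach theorem gives a function of the blocks in $B$, bounded by $\eta^{|B|}$, with the same Fourier coefficients as $L_B$ up to degree $k$.

Apply $\prod_{b\in B}(\mathrm{Id}-\mathbb E_b)$ to this function, where $\mathbb E_b$ averages over block $b$. The operator fixes $L_B$ and is diagonal in the Fourier basis. So the result $h_B$ still has those coefficients, and $|h_B|\le(2\eta)^{|B|}$.

Let $h=\sum_{B\ne\emptyset}h_B$. Applying (F4) to the splitting $\mathrm{Id}=\mathbb E_b+(\mathrm{Id}-\mathbb E_b)$ for each block in turn gives

$$\|h\|_{L^k}^2\le\sum_{B\ne\emptyset}k^{|B|}\|h_B\|_{L^k}^2\le e^{4Mk\eta^2}-1\le e^{-4}.$$

By (F3), $|\mathbb E[(L-1)f]|=|\mathbb E[hf]|\le\|f\|_{L^1}$. Hahn–Banach now gives a function $g$ with $|g|\le1$ and the same coefficients as $L-1$ up to degree $k$. Take $\mu=(L+1-g)/2$. $\square$

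## B Proofs of Main Results

### B.1 Upper Bounds

**Proof of Theorem 4.** If $D$ is known, least squares over $R$ has squared error at most $4\lambda\max_v|\langle\varepsilon,v\rangle|$, where $v$ ranges over at most $NK\le N^2$ translated atoms. Split $v$ into $\lceil n/k\rceil$ disjoint $k$-sparse pieces. Sub-Gaussian constants add, so $\langle\varepsilon,v\rangle$ has constant at most $\lceil n/k\rceil^{1/2}$. Now (F1) gives the first bound.

For the second, let $Q\le\min(n,k)$ and $m=\min(n,\lfloor k/Q\rfloor)$. Split the columns into $\lceil n/m\rceil$ groups of size at most $m$. A signed sum of $Q$ rows, restricted to one group, involves at most $k$ coordinates. It is therefore jointly sub-Gaussian with constant $\sqrt Q$. There are at most $N^{2Q}$ signed sums, so (F1), summed over groups, gives

$$\mathbb EW_Q^2\lesssim\frac nm\cdot\frac{m+Q\ell}Q\lesssim\frac nQ+\ell+\frac{nQ\ell}k.\tag{4}$$

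With $Q=\min(n,\lceil\sqrt{k/\ell}\rceil)$, this is $\lesssim\ell+n\ell/k+n\sqrt{\ell/k}$. The first term in Lemma 1 has mean $\lesssim Kn^3\ell\le\lambda$, and the bound follows. $\square$

**Proof of Theorem 5.** For known $D$, use Lemma 11(a) in place of (F1) above. For unknown $D$, Theorem 4 suffices if $n\le4\ell$. Otherwise we may decrease $k$ so that $4\ell\le k\le n$. Then (4) gives $\mathbb EW_1^2\lesssim n$.

*The exponent $1/4$.* Let $q=\lfloor k/\ell\rfloor$ and $p=2\lfloor k/4\rfloor$. For a signed set $B$ of $q$ rows, put

$$O(B,s)=\sum_{b\ne b'\in B}s_bs_{b'}\langle\varepsilon_b,\varepsilon_{b'}\rangle=\sum_{i\le n}\Big[\Big(\sum_{b\in B}s_b\varepsilon_{bi}\Big)^2-\sum_{b\in B}\varepsilon_{bi}^2\Big].$$

Under full independence, the $n$ summands are independent and centered, with sub-exponential norm $\lesssim q$. Since $O^p$ has degree at most $k$, (F2) gives $\|O\|_{L^p}\lesssim q\sqrt{nk}$ under $\mathcal I_k$ as well. As $N^{2q/p}\lesssim1$, the same bound holds for $\mathbb E\max_{B,s}|O|$.

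The average off-diagonal term of a signed set of $n$ rows is the mean of the corresponding averages over its $q$-subsets. Hence

$$\mathbb EW_n^2\le\frac{\mathbb EW_1^2}n+\frac{\mathbb E\max|O|}{q(q-1)}\lesssim\ell\sqrt{n/k}.$$

Apply Lemma 1 with $Q=n$.

*Frequent patterns.* We may assume $n/k\ge e$. Take $Q=\lfloor\lambda/(Kn^2)\rfloor$, so that the first term in Lemma 1 has mean $\lesssim\lambda$. It remains to show that $\mathbb EW_Q\lesssim\sqrt\ell\,(n/k)^{(1-\beta)/2}$.

Apply the coupling of Lemma 11(c) independently at each coordinate, and add independent imaginary parts. Since $W_Q$ is convex in the noise, Jensen's inequality lets us replace $\varepsilon$, at constant cost, by a matrix $z$ with $k$-wise independent standard complex Gaussian entries. Now set

$$p=\lceil\log(n/k)\rceil,\quad h=\lceil\ell/p\rceil,\quad q=\lfloor k/(4\ell)\rfloor,\quad m=hq,\quad t=\lfloor Q/n\rfloor.$$

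Since patterns are frequent,

$$k/8\le mp\le k/2,\qquad t\ge2q,\qquad N^{1/h}\asymp n/k,\qquad(nK)^{1/h}\lesssim1.\tag{5}$$

Let $y$ be the supremum, over unit vectors $d\in\mathbb C^n$, of the $t$th largest of the numbers $|\langle z_b,d\rangle|$. Then $W_Q\le y+W_1/n$, so it suffices to bound $\mathbb Ey$.

Let $\Xi_b=(z_bz_b^*)^{\otimes h}$, and let $\mathsf P$ project $(\mathbb C^n)^{\otimes m}$ onto the symmetric tensors. For a coloring of the rows with color classes $B_1,\dots,B_q$, put

$$\mathsf H=\mathsf P\Big(\bigotimes_{r\le q}\ \sum_{b\in B_r}\Xi_b\Big)\mathsf P.$$

Evaluate this quadratic form at $d^{\otimes m}$ and average over uniform colorings. The result is $q^{-q}\sum\prod_r|\langle z_{b_r},d\rangle|^{2h}$, summed over distinct $b_1,\dots,b_q$. Therefore

$$\mathbb Ey^{2m}\le(2q/t)^q\max_{\text{colorings}}\mathbb E\|\mathsf H\|_{\rm op}.\tag{6}$$

The polynomial $\operatorname{tr}\mathsf H^p$ has degree $2mp\le k$, and $\operatorname{rank}\mathsf P\le(2en/m)^m\le C^{mp}$. So $\mathbb E\|\mathsf H\|_{\rm op}$ is at most $C^m$ times the $L^p$ norm of $\|\mathsf H\|_{\rm op}$ under full independence, which we now assume.

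For $I\subseteq\{1,\dots,u\}$, let $F(u,I)$ be the $L^p$ norm of $\max\|\mathsf P(A_1\otimes\dots\otimes A_q)\mathsf P\|_{\rm op}$, where:

- $A_r=\Xi_{b_r}$ for $r\in I$, and the maximum is over these indices $b_r\in B_r$;
- $A_r=\mathrm{Id}$ for the other $r\le u$;
- $A_r=\sum_{b\in B_r}\Xi_b$ for $r>u$.

We must bound $F(0,\emptyset)$. The maximum is the norm of a direct sum of dimension at most $M^qn^m\le e^{Cn^2}$. Condition on all colors except $u+1$ and apply (F5) to this direct sum. Wick's formula gives $\mathbb E\Xi_b\preceq h!\,\mathrm{Id}$, so

$$F(u,I)\le2Mh!\,F(u+1,I)+Cn^2F(u+1,I\cup\{u+1\}).\tag{7}$$

At $u=q$ we have $F(q,\emptyset)=1$. If $i=|I|\ge1$, let $Z$ be the $n\times i$ matrix with columns $z_{b_r}$, $r\in I$. The operator norm in $F(q,I)$ is at most the squared norm of the symmetrization of $\bigotimes_{r\in I}z_{b_r}^{\otimes h}$. Symmetrization commutes with $Z^{\otimes hi}$, so this is at most

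$$\|Z\|_{\rm op}^{2hi}\,\frac{(h!)^i}{(hi)!}\le\big(e\|Z\|_{\rm op}^2/i\big)^{hi}.$$

There are at most $M^q\le e^n$ choices of $Z$, and $mp\le n$. Gaussian concentration therefore gives $\|\max\|Z\|_{\rm op}^2\|_{L^{mp}}\le Cn$. Since $(q/i)^i\le e^q$, we get $F(q,I)\le e^m(Cn/q)^{hi}$. Iterating (7),

$$F(0,\emptyset)\le e^m\big(2Mh^h+Cn^2(Cn/q)^h\big)^q.$$

Together with (5) and (6), this gives

$$(\mathbb Ey)^2\lesssim\lambda^{-1/h}\big(hN^{1/h}+n/q\big)\lesssim\ell\,(n/k)^{1-\beta}.\qquad\square$$

**Proof of Theorem 6.** By Theorem 5, we may assume $n>4\ell$. Since patterns are frequent,

$$2j\le k,\qquad\sqrt{Mn^j}\le\lambda,\qquad j\sqrt{\log(2n)}\lesssim\sqrt\ell.\tag{8}$$

Every candidate has $|S|\le4\lambda$.

*Step 1: the true candidate passes.* Taking a $1/2$-net on each support of size $\kappa$ requires at most $(5n)^\kappa=N^{O(1)}$ vectors. By Lemma 11(a), (T1) fails with probability at most $1/N$.

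The sums in (T2) and (T3) have the form $\langle\mathsf T,v^{\otimes j}\rangle$. Each entry of $\mathsf T$ is either zero or a sum over rows of products of $j$ coordinates. These products are pairwise independent and have second moments at most $(Cj)^j$. For (T2), this uses $\|X_b\|\le1$ outside $S$. Hence

$$\mathbb E\|\mathsf T-\mathbb E\mathsf T\|\le\sqrt{Mn^j}\,(Cj)^{j/2}\le\lambda(Cj)^{j/2}.$$

For each $v$, the mean of the sum in (T3) is at most $4\lambda(Cj)^{j/2}$. The mean of the sum in (T2) has absolute value at most $\sum_{b\notin S}\|X_b\|^j\le4\lambda$. By Markov's inequality, for large $C_1$ each of these tests fails with probability at most $e^{-j}\le1/n$.

*Step 2: two passing candidates agree along their atoms.* Let $X,X'$ pass all tests, with residuals $\xi,\xi'$ and row sets $S,S'$. Put $\Delta=X'-X=\xi-\xi'$. We claim that every atom $v$ of $X'$ satisfies

$$\sum_{b\in S'}\langle\Delta_b,v\rangle^j\le\lambda(C\sqrt\ell)^j.\tag{9}$$

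For sparse $v$ this follows from (T1), so let $v$ be flat. The contribution of $\xi'$ is bounded by (T1) for $X'$. The contribution of $\xi$ on $S\cap S'$ is bounded by (T3) for $X$. Since $\|Y_b-\xi_b\|\le1$ outside $S$, it remains to bound $\sum_{S'\setminus S}\langle Y_b,v\rangle^j$.

By (T1), the $\kappa$ largest squared entries of any residual row sum to at most $C_1^2\ell$. Flatness then gives $\|\xi_b\odot v\|^2\le C_1^2\log(2n)$, and likewise for $\xi'$. On $S\triangle S'$, each row $Y_b$ is within distance 1 of one of the two residuals. By Lemma 12 and (8),

$$|\Phi_b(v)-\langle Y_b,v\rangle^j|\le\tfrac12\langle Y_b,v\rangle^j+(C\sqrt\ell)^j\qquad(b\in S\triangle S').\tag{10}$$

Subtracting the two instances of (T2) cancels the rows outside $S\cup S'$:

$$\sum_{S'\setminus S}\Phi_b(v)\le\sum_{S\setminus S'}\Phi_b(v)+2\Gamma.$$

On $S\setminus S'$, (T1) for $X'$ gives $|\langle Y_b,v\rangle|\le1+C_1\sqrt\ell$. By (10), the right side is at most $\lambda(C\sqrt\ell)^j$. Applying (10) to the left side proves (9).

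*Step 3: two passing candidates are close.* By (T1), $\|\Delta\|_\infty\lesssim\sqrt\ell$. Let $H$ be the set of rows where either candidate has mass above $n\ell$. Then $|H|\le8\lambda/(n\ell)$, so $\|\Delta_H\|^2\lesssim\lambda$.

Write $\|\Delta_{H^c}\|^2=\langle\Delta_{H^c},X'\rangle-\langle\Delta_{H^c},X\rangle$. In the first term, the rows outside $S'$ contribute at most $2\sqrt\lambda\,\|\Delta\|$, because $\sum_{b\notin S'}\|X_b'\|^2\le4\lambda$. By Hölder's inequality and (9), the other rows contribute at most

$$\sum_\nu\sum_{b\in S'\setminus H}|r'_{b\nu}|\,|\langle\Delta_b,d'_\nu\rangle|\le(4\lambda)^{1-1/j}(n\ell\cdot4nK\lambda)^{1/j}\,C\sqrt\ell\lesssim\lambda\sqrt\ell.$$

The second term is symmetric. Thus $\|\Delta\|^2\lesssim\lambda\sqrt\ell$.

Finally, if the true candidate passes (T1) but fails another test, the loss is at most $\|\Delta\|_\infty\|\Delta\|_1\lesssim\lambda\sqrt{n\ell}$. If it fails (T1), the loss is at most $64\lambda^2$. By Step 1, both events contribute $\lesssim\lambda\sqrt\ell$ to the risk. $\square$

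### B.2 Lower Bounds

In this section, $M=\lfloor N/(2n)\rfloor$. Unused coordinates carry zero signal and, unless stated otherwise, zero noise.

**Random signals.** We take $X=\theta ud^\top\in\mathbb R^{M\times n}$, where the amplitude $a=\theta\|d\|$ satisfies $1\lesssim a\lesssim\sqrt{n\ell}$. The entries $u_b\in\{0,\pm1\}$ are IID and nonzero with probability

$$\rho=\lambda/(4Ma)\le N^{-\delta}/a.$$

Let $X'$ be an independent copy. By (1), $\rho M\to\infty$. So with probability $1-o(1)$,

$$\text{both signals lie in the model, and }\ \|X\|^2,\ \|X'\|^2,\ \|X-X'\|^2\ge\lambda a/8.\tag{11}$$

**Exchange argument.** Call a law of $(X,Y)$ *admissible* if it is a mixture of experiments with a fixed signal and a noise law in $\mathcal P$. Suppose that (11) holds with probability $1-o(1)$, and that:

- the law of $(X,X',Y)$ is invariant under exchanging $X$ and $X'$;
- up to $o(1)$ in total variation, the law of $(X,Y)$ is at most twice an admissible law.

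Under (11), any estimate has squared distance at least $\lambda a/32$ from one of the two signals. By symmetry, the event that $X$ lies in the model and $\|\hat X-X\|^2\ge\lambda a/32$ has probability at least $1/2-o(1)$. Under the admissible law, it has probability at least $1/4-o(1)$. Hence

$$\Pi_{\rm opt}(\mathcal P)\gtrsim a/\sqrt\ell.\tag{12}$$

If $d$ is deterministic, the same bound holds for $\Pi_{\rm known}$.

**Proof of Theorem 7.** Take symmetric $u_b$ and $Y=X+X'$. We need only check that the law of $X'$ lies in $\mathcal G_k$. When $a\ge1$, Lemma 11(b) gives $u_b$ the variance proxy $v=2/(\delta\ell)$. Let $t$ be a matrix with at most $k$ nonzero entries.

For the known dictionary, take $d=\mathbf 1$ and $\theta^2=1/(v\min(n,k))$. Then $\|td\|^2\le\min(n,k)\|t\|^2$, so $\mathbb Ee^{\langle t,X'\rangle}\le e^{\|t\|^2/2}$. Here $a^2\asymp\ell(1+n/k)$, and (12) applies.

For the remaining term, take $d$ uniform on $\{\pm1\}^n$ and $\theta^2=(8vk)^{-1/2}$, so that $a^2\asymp n\sqrt{\ell/k}$. We may assume $a\ge1$, since otherwise the previous bound suffices. If $\|t\|\ge2\theta\sqrt k$, then $\langle t,X'\rangle\le\theta\sqrt k\,\|t\|\le\|t\|^2/2$. Otherwise $\theta^2v\|t\|^2\le1/2$. Replacing $u$ and then $d$ by Gaussians with the same variance proxies gives

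$$\mathbb Ee^{\theta u^\top td}\le\det(I-\theta^2v\,t^\top t)^{-1/2}\le e^{\theta^2v\|t\|^2}\le e^{\|t\|^2/2}.$$

Again (12) applies. $\square$

**Proof of Theorem 8.** (a) Take $d=(1,0,\dots,0)$ and $\theta^2=1/v$ in the preceding proof. The noise $X'$ then has independent coordinates, which proves the first claim.

For the second, choose a field of order $q\in[N^{\delta/(2k)},2N^{\delta/(2k)}]$, with $q$ a power of two. The hypothesis gives $q\ge2n$ and $q^k\le N^\delta$. Evaluate a uniformly random polynomial of degree less than $k$ at $n$ distinct points. Map the values $0$ and $1$ to $\theta$ and $-\theta$, and all others to 0, where $\theta^2=\delta\ell/(6k)$.

The resulting row law $P_0$ is $k$-wise independent. By boundedness and Lemma 11(b), its entries have variance proxy at most $3\theta^2/\log q\le1$. Take $d=\mathbf 1$ and assume $a\ge1$, as we may. Then $P_0$ gives the row $\theta\mathbf 1$ probability at least $q^{-k}\ge\rho$, so $P_0=\rho\,\delta_{\theta\mathbf 1}+(1-\rho)P_1$ for some law $P_1$.

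Let $u_b,u_b'\in\{0,1\}$. Set $Y_b=\theta\mathbf 1$ if either equals 1, and draw $Y_b$ from $P_1$ otherwise. This is exchange invariant. Given $X$, the noise rows are independent, and each is zero or has law $P_0$. Now (12) applies with $a^2\asymp n\ell/k$.

(b) By (a), we may assume $k\le n$. Put $\theta^2=\delta\ell/(1024\sqrt{nk})$ and

$$A(z)=1-\rho+\rho\prod_{r\le c,\ i\le n}(1+\theta z_{ri}).$$

We check the hypothesis of Lemma 13 for $c=1$ and order $k'=k$. For use in (c), we also check it for $c=2$ and order $k'=2k\le n$. In both cases, $x=128\theta^2\sqrt{nk'}\le\delta\ell/4$, and

$$\sum_{i\ge1}\theta^iw(i)=\sum_{i\ge1}2^{-i}(4x/i)^{i/2}\le e^x.$$

Thus $\eta\le\rho(1+e^x)^2\le4\rho N^{\delta/2}$. Since patterns are rare and $a\gtrsim1$,

$$Mk'\eta^2\le4N^\delta n^2\lambda^2/(Na^2)\lesssim N^{-\delta}.$$

So Lemma 13 provides $\mu\ge L/2$.

Take $c=1$. A sample from $L$ is obtained by drawing a random signal $\theta ud^\top$, with $u_b\in\{0,1\}$ and $d$ a uniform sign vector, and then drawing independent signs with these means. Fill the two halves of $Y$ with independent samples of this kind. By a fair coin, choose one half and let $X$ be its underlying signal, extended by zero. Let $X'$ be the underlying signal of the other half.

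This triple is exchange invariant, and (11) holds with probability $1-o(1)$. Replacing $L$ by $\mu$ on the unchosen half gives an admissible law. Indeed, the noise is then $k$-wise independent, and each coordinate is centered and lies in an interval of length 2. Since $L\le2\mu$, (12) applies with $a^2=n\theta^2\asymp\ell\sqrt{n/k}$.

(c) Keep $\theta$, and take $c=2$ and order $2k$. The signal now has entries of size $\theta_1=\theta/(7\sqrt\ell)$, so $a\asymp(n/k)^{1/4}$, and $\rho$ is defined from this $a$. Let $\gamma$ be the standard Gaussian law. On $|x|\le3\sqrt\ell$, define

$$\psi_1(x)=e^{-\theta_1^2/2}\sinh(\theta_1x),\qquad\psi_2(x)=e^{-\theta_1^2/2}\cosh(\theta_1x)-c_*,$$

and set both to zero elsewhere. Choose $c_*=1+O(N^{-2})$ so that $\int\psi_2\,d\gamma=0$. Then $|\psi_1|\le\theta/2$ and $|\psi_2|\le\theta^2/2$.

Map each column $(z,z')$ of each block, independently, to a real number with $\gamma$-density

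$$1+z\psi_1/\theta+zz'\psi_2/\theta^2.$$

Two uniform signs are mapped to exactly $\gamma$. Two independent signs with common mean $\pm\theta$ are mapped to within $O(N^{-2})$ of $\mathcal N(\pm\theta_1,1)$ in total variation.

Let $P$ be the image of $\mu$, with independent Gaussians on the unused coordinates. Any $k$ outputs depend on at most $2k$ signs, so they are IID standard Gaussian. The image of $L$ is at most $2P$, and it is within $O(1/N)$ of the law of $X'+g$, where $g$ is independent white noise. Apply (12) to $Y=X+X'+g$. $\square$

**Proof of Theorem 9.** By Theorem 8(a), we may assume that $n/k$ exceeds a large constant. Put

$$\Lambda=\frac{\sqrt{n/k}}{128},\qquad j=\Big\lceil\frac{\log(1000N)}{\log\Lambda}\Big\rceil,\qquad a^2=n\theta^2=c_2\,j\,\Lambda^{2(1-\beta)}.$$

Since patterns are frequent, $j\asymp\ell/\log(n/k)$, $N^{1/j}\asymp\Lambda$ and $n^{1/j}\lesssim1$. Also $\rho\le nN^{\beta-1}$ when $a\ge1$, and $1-\beta\in[\delta,1/2]$. Choosing $c_2$ small and then $n/k$ large, we obtain $\theta\le1$ and

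$$j\le a^2\le j\Lambda/4,\qquad\rho\,(e^3a^2/j)^{j/2}\le1/2.\tag{13}$$

Let $G(z)=\frac12\prod_i(1+\theta z_i)+\frac12\prod_i(1-\theta z_i)$. Its Fourier weight up to degree $j$ is at most $\sum_{i\le j}a^{2i}/i!\le(ea^2/j)^j$. By (F3), (13) and Hahn–Banach, some function $h$ with $|h|\le1/2$ has the same coefficients as $\rho(G-1)$ up to degree $j$. By averaging, we may take $h$ even and permutation invariant.

Thus $A=\rho G+(1-\rho-h)$ is a density with $\alpha_i=0$ for $1\le i\le j$. For $i>j$, Parseval's identity gives $|\alpha_i|\le\rho\theta^i+\binom ni^{-1/2}$. By (13),

$$\eta\le\sum_{i>j}\Big[\rho\Big(\frac{a^2}{j\Lambda}\Big)^{i/2}+\Lambda^{-i/2}\Big]\le2\Lambda^{-j/2}.$$

Hence $Mk\eta^2\le4N\Lambda^{-j}\le1/250$, and Lemma 13 provides a noise law $\mu\ge L/2$ in $\mathcal I_k$. Let the true signal be zero. The risk of $\hat X_\lambda$ is then at least $\frac12\mathbb E_{Y\sim L}\|\hat X_\lambda\|^2$.

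Under $L$, we can write $Y=X'+\xi$, where $X'=\theta ud^\top$ is a random signal with symmetric $u_b$. Given $(u,d)$, the rows of $\xi$ are independent. If $u_b\ne0$, the row consists of independent centered signs. If $u_b=0$, it has an even density bounded by 2, so

$$\mathbb Ee^{\langle t,\xi_b\rangle}=\mathbb E\cosh\langle t,\xi_b\rangle\le1+2\big(e^{\|t\|^2/2}-1\big)\le e^{\|t\|^2}.$$

So $\xi$ is conditionally jointly sub-Gaussian with constant $\sqrt2$. Whenever $X'$ lies in the model, the proof of Theorem 4 with $k=N$ gives $\mathbb E[\|\hat X_\lambda-X'\|^2\mid u,d]\lesssim\lambda\sqrt\ell$. By (11),

$$\mathbb E_{Y\sim L}\|\hat X_\lambda\|^2\ge(1-o(1))\big(\lambda a/16-C\lambda\sqrt\ell\big).$$

Finally, $a/\sqrt\ell\asymp(n/k)^{(1-\beta)/2}/\sqrt{\log(n/k)}$, which exceeds $32C$ once $n/k$ is large. The claimed bound follows. $\square$
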